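# Thresholded Lexicographic Ascent: Global Optimality and the Price of Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Thresholded lexicographic problems rank several objectives and specify a sufficient value for each one except the last. For smooth concave objectives and exact gradients, Tercan and Prabhu proved that their Lexicographic Projection Algorithm improves the first unsatisfied objective while preserving the earlier ones. Their result gives no rate, and the algorithm can stop far from the optimum. We give an algorithm that is monotone in the thresholded values at every point it queries, tolerates noise, and reaches a globally $\varepsilon$-optimal point from any start. For smoothness $L$, diameter $R$ and noise level $\sigma$, it uses $\tilde O(LR^2/\varepsilon+\sigma^2LR^4/\varepsilon^3)$ queries. We prove that this is optimal up to logarithmic factors. More generally, we determine the optimal query complexity, to the same precision, for every permitted loss $\eta\in[0,\varepsilon]$ along the trajectory.

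## 1 Introduction

Preferences over several objectives are often easier to state as priorities than as weights. In *Thresholded Lexicographic Ordering* (TLO) [8], an objective takes precedence over the later ones until it reaches its threshold. Further gains in it have no value.

In reinforcement learning (RL), gradients are estimated by running the current policy. The quality of every queried point therefore matters. It is natural to require that thresholds already reached stay satisfied and that the objective under optimization does not deteriorate.

Tercan and Prabhu [22] proposed the *Lexicographic Projection Algorithm* (LPA) for this purpose. Their main theorem (Proposition 5.1) assumes concave $L$-smooth objectives, exact gradients and a sufficiently small step. It states that no objective up to the first unsatisfied one decreases. That objective increases strictly, except at its maximizer or at a $\Delta$-Pareto-stationary point. This leaves open whether a monotone method can reach the optimum, how many queries it needs, and whether it can tolerate noise.

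***Our Contributions.*** We answer these questions for the same class of objectives. Let $\eta\in[0,\varepsilon]$ be the largest loss allowed relative to *any* earlier query, and define

$$
\mathcal N(\varepsilon,\eta)=R\sqrt{\frac{L}{\bar\eta}}+\frac{\sigma^2R^2}{\varepsilon\bar\eta},
\qquad
\bar\eta=\max\Big\{\eta,\frac{\varepsilon^2}{LR^2}\Big\}.
\tag{1}
$$

(1) We prove that every algorithm needs $\Omega(\mathcal N(\varepsilon,\eta))$ queries, even in dimension one (Theorem 4.1). (2) We give an algorithm that uses $\tilde O(\mathcal N(\varepsilon,\eta))$ queries (Theorem 5.1). The bound is independent of the dimension and polylogarithmic in the number of objectives. The algorithm needs no feasible start and no knowledge of which thresholds are attainable. (3) We extend the exactly monotone guarantee to tabular lexicographic MDPs, whose objectives are not concave (Corollary 5.2).

## 2 Related Work

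Gábor et al. [8] introduced thresholded lexicographic RL. Uchibe and Doya [24] projected policy gradients onto halfspaces, and LPA [22] replaced the halfspaces by cones. LPPG-RL [13] uses lexicographic gradient projections without thresholds. Varam and AlHajri [27] prove first-order progress per step for a prioritized descent direction. Zhou et al. [29] prove convergence to Pareto stationarity with exact gradients and bound the drift of protected objectives. None of these guarantees is a query bound for reaching the thresholded optimum along a monotone trajectory.

Zhang et al. [28] obtain near-optimal rates for two-level convex problems by bisection over target values, with no restriction on the trajectory. We also use bisection. Monotone versions of accelerated methods [3, 16] evaluate a trial point and discard it if it is worse, so their queries need not be monotone.

Feasible methods, such as moving balls [2], preserve a fixed set of constraints. With noise, safe optimization does so from a strictly feasible start [25, 26]. In our setting the protected set grows at times that cannot be observed exactly, and the current objective is protected as well. Kakade and Langford [10] and Papini et al. [17] study monotone policy improvement for one objective.

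We use several existing ideas. Our short pass is a Frank–Wolfe step [7], as in conservative policy iteration [10]. Our long pass uses anytime online-to-batch averaging with optimistic predictions [4, 9, 11] and a correction step in the style of Tseng [23]. It estimates increments by sampling a random point on a segment, as in [5]. Its weights are Shiryaev–Roberts statistics [19, 20], and are related to the exponential potentials of constrained online learning [21].

## 3 Background

**Thresholded Lexicographic Problems.** Let $X\subset\mathbb R^n$ be compact and convex, with diameter at most $R$. For an unconstrained problem, take a ball containing the start and an optimum. The objectives $F_1,\dots,F_K:\mathbb R^n\to\mathbb R$ are concave with $L$-Lipschitz gradients. The thresholds are $\tau_1,\dots,\tau_{K-1}$, and $\tau_K=+\infty$. Let $B$ bound every $|F_j|$ on $X$ and every finite $|\tau_j|$. The *objective under optimization* at $x$ is

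$$i^*(x)=\min\{j:F_j(x)<\tau_j\}.$$

**Oracle.** A query at $x\in X$ returns estimates $(\hat f_j,\hat g_j)_{j\le K}$ of the values and gradients. They are unbiased given the past and satisfy

$$|\hat f_j-F_j(x)|\le\sigma R,\qquad \|\hat g_j-\nabla F_j(x)\|\le\sigma.$$

The setting of [22] is $\sigma=0$. An algorithm knows $X,\tau,L,R,B,\sigma$ and may be randomized. Its *trajectory* $x^{(0)},x^{(1)},\dots$ consists of the given start followed by all queries. We count the output as a final query.

**Monotonicity.** A trajectory is *$\eta$-monotone* if

$$
F_j(x^{(t)})\ge\min\{F_j(x^{(s)}),\tau_j\}-\eta
\qquad\text{for all }s<t\text{ and }j\le i^*(x^{(s)}).
\tag{2}
$$

For $\eta=0$, this is the monotonicity of [22] applied to the clipped values $\min\{F_j,\tau_j\}$ that define TLO. Since (2) concerns all pairs $s<t$, losses cannot accumulate beyond $\eta$.

**Optimality.** With $\sup\emptyset=-\infty$, put

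$$V_i(r)=\sup\{F_i(y):y\in X,\ F_j(y)\ge\tau_j+r\text{ for all }j<i\}.$$

A point $x$ is *$\varepsilon$-optimal* if

$$
F_i(x)\ge\min\{\tau_i,V_i(\varepsilon)\}-\varepsilon\qquad\text{for every }i\le K.
\tag{3}
$$

To interpret (3), let $m$ be the first index with $V_m(0)<\tau_m$. The first $m$ clipped values of a TLO optimum are $\tau_1,\dots,\tau_{m-1},V_m(0)$. Suppose some point exceeds the first $m-1$ thresholds by a margin $\lambda\ge\varepsilon$. Mixing it with an optimum, with weight $\varepsilon/\lambda$, gives $V_m(\varepsilon)\ge V_m(0)-2B\varepsilon/\lambda$. Hence (3) implies

$$F_j(x)\ge\tau_j-\varepsilon\quad(j<m),\qquad F_m(x)\ge V_m(0)-(1+2B/\lambda)\varepsilon .$$

Our theorems do not assume such a margin.

## 4 Limits of Monotone Ascent

### 4.1 Shortcomings of the Prior Guarantee

The analysis of LPA prevents a satisfied objective from decreasing even when it is far above its threshold. That requirement is incompatible with optimality. Take $X=[0,2]$, $F_1(x)=-x$, $\tau_1=-1$, $F_2(x)=x$ and $x^{(0)}=0$. A trajectory along which neither objective decreases stays at $0$, whereas the optimum is $1$. The clipping in (2) is therefore necessary.

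Exact monotonicity also rules out optimizing the objectives after index $m$. Take $X=[0,1]$, $F_1\equiv0$, $\tau_1=1$, $F_2(x)=x$ and $x^{(0)}=0$. Queries at $0$ cannot distinguish $F_1$ from $-Lx^2/2$, for which every move violates (2) with $\eta=0$.

### 4.2 A Lower Bound

A monotone algorithm must detect that an objective has started to decline before it moves much further. This has a cost in every part of the domain that it crosses.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $K\ge1$, $\sigma\ge0$, $0<\varepsilon\le10^{-5}LR^2$ and $0\le\eta\le\varepsilon$. Set $X=[0,R]$, $x^{(0)}=0$ and $B=LR^2$. Suppose an algorithm makes at most $T$ queries and, on every instance, has an $\eta$-monotone trajectory and an $\varepsilon$-optimal output with probability at least $0.9$. Then $T\ge c\,\mathcal N(\varepsilon,\eta)$.*

The proof is in Appendix B.

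## 5 Target Search Approach for TLO

We now give an algorithm that matches Theorem 4.1. For a failure probability $\delta\in(0,1/2)$ and a sufficiently large absolute constant $C$, set

$$\kappa=\frac{\varepsilon}{30},\qquad \Gamma=\frac{B+LR^2+\sigma R}{\varepsilon},\qquad \Lambda=C\ln\frac{K\Gamma}{\delta}.$$

**Targets.** A *target* is a pair $c=(i,a)$ with $i\le K$ and a real number $a\le\tau_i$. It prescribes the levels $c_j=\tau_j$ for $j<i$ and $c_i=a$. For a fixed target, write

$$h_j=F_j-c_j,\qquad \varphi_c=\min_{j\le i}h_j,\qquad \ell_{j,x}(v)=h_j(x)+\langle\nabla h_j(x),v-x\rangle .$$

Order the pairs $(i,a)$ lexicographically. If $c\preceq c'$, then $c_j\le c'_j$ for $j\le i$, and so $\varphi_c\ge\varphi_{c'}$. Let $c^1\prec\dots\prec c^{k_{\max}}$ be the targets with $a\in\kappa\mathbb Z$ and $-B-4\kappa\le a\le\min\{B,\tau_i\}$. There are $k_{\max}\le K(2B/\kappa+5)$ of them.

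A query at $x$ gives the affine *model* $v\mapsto\hat f_j-c_j+\langle\hat g_j,v-x\rangle$. It is unbiased for $\ell_{j,x}$ and lies within $2\sigma R$ of it on $X$. A *measurement* averages the models from $b=1+\lceil8\sigma^2R^2\Lambda/\kappa^2\rceil$ queries at one point.

**Lexicographic Target Search (LTS).** The algorithm bisects the list of targets. It moves only through *passes*, each of which either approaches the current target or rejects it. After a rejection, it continues from the point it has reached.

> **Algorithm 1: LTS.** Set $x=x^{(0)}$, $\mathrm{lo}=0$ and $\mathrm{hi}=k_{\max}+1$. While $\mathrm{hi}-\mathrm{lo}>1$:
>
> 1. Set $k=\lfloor(\mathrm{lo}+\mathrm{hi})/2\rfloor$ and $c=c^k$.
> 2. Measure at $x$, obtaining averaged models $\bar\ell_j$. Set $H_j=\bar\ell_j(x)$ and $d=-\min_{j\le i}H_j$.
> 3. If $d\le24\kappa$, set $\mathrm{lo}=k$ and end this iteration.
> 4. Run a pass and replace $x$ by its endpoint. If it rejects, set $\mathrm{hi}=k$. Otherwise go to line 2.
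>
> Output $x$.

LTS uses *short passes* if $\eta<\varepsilon^2/(LR^2)$ and *long passes* otherwise. Both are described below.

**Theorem 5.1.** *Let $0<\varepsilon\le\min\{B,LR^2\}$ and $0\le\eta\le\varepsilon$. From any start in $X$, with probability at least $1-\delta$, LTS has an $\eta$-monotone trajectory and returns an $\varepsilon$-optimal point after*

$$O\big(\Lambda^5\,\mathcal N(\varepsilon,\eta)\big)$$

*queries. If $\eta<\varepsilon^2/(LR^2)$, then on the same event the trajectory is $0$-monotone, the number of queries is*

$$O\Big(\Lambda^3\Big(\frac{LR^2}{\varepsilon}+\frac{\sigma^2LR^4}{\varepsilon^3}\Big)\Big),$$

*and every move raises the objective under optimization by at least $\varepsilon^2/(1800LR^2)$.*

The proof is in Appendix C.

**Short Pass.** Look for $v\in X$ with $\bar\ell_j(v)\ge2\kappa$ for all $j\le i$. If there is none, reject without moving. Otherwise move to $x+\theta(v-x)$, where $\theta=\kappa/(LR^2)$.

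**Long Pass.** When small losses are allowed, measuring before every move is wasteful. A long pass makes up to $N$ moves with two queries each. Weights $W_j$ record recent losses and steer the moves toward recovering them.

The pass must also stop before it attains its target. Beyond the target, (2) could protect an objective that the pass is not controlling. Running estimates $\hat G_j$ of the gains provide the stopping rule.

The integer $N$ is specified in (16). Put $\rho=\max\{\sigma R,\kappa\}$, $Q=1024(LR^2/N+\rho^2/\kappa)$ and $A_t=N+t$. The index $j$ ranges over $1,\dots,i$, and $\Pi_X$ denotes Euclidean projection.

> **Algorithm 2: Long pass.** Set $x_0=z_0=x$, $W_{j,0}=0$ and $J=\{j:H_j\le-d/2\}$. Query $x_0$ to obtain models $\mu_{j,0}$. For $t=1,\dots,N$:
>
> 1. Define $\Omega_t(v)=\sum_j(1+W_{j,t-1})e^{-\mu_{j,t-1}(v)/Q}$ and compute
> $$v_t=\arg\min_{v\in X}\Big\{\ln\Omega_t(v)+\frac{\|v-z_{t-1}\|^2}{2R^2}\Big\}.$$
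> Let $p_{j,t}$ be the $j$th term of $\Omega_t(v_t)$ divided by $\Omega_t(v_t)$.
> 2. If $\Omega_t(v_t)>e^\Lambda$, return $x_{t-1}$ and reject.
> 3. For $\alpha\in[0,1]$, define
> $$x_t(\alpha)=\frac{A_{t-1}x_{t-1}+\alpha v_t}{A_{t-1}+\alpha},\qquad \hat G_{j,t}(\alpha)=\sum_{k<t}P_{j,k}+\alpha\mu_{j,t-1}(v_t).$$
> If $\min_{j\in J}\hat G_{j,t}(\alpha)\ge Nd/4$ for some $\alpha$, return $x_t(\alpha)$ for the least such $\alpha$.
> 4. Query $x_t(\alpha_t)$, with $\alpha_t$ uniform on $[0,1]$. Let $P_{j,t}$ be the value of the resulting model at $v_t$. Then query $x_t=x_t(1)$ to obtain $\mu_{j,t}$.
> 5. Set $Y_{j,t}=\frac12(P_{j,t}+\mu_{j,t}(v_t))$ and update
> $$W_{j,t}=(1+W_{j,t-1})e^{(\kappa-Y_{j,t})/Q},$$
> $$z_t=\Pi_X\Big(v_t+\frac{R^2}{Q}\sum_jp_{j,t}(\nabla\mu_{j,t}-\nabla\mu_{j,t-1})\Big).$$
>
> Return $x_N$.

Line 1 is a strongly convex problem and uses no queries.

**Using Lexicographic Target Search in RL.** Consider an MDP with finite state set $\mathcal S$, finite action set $\mathcal A$, discount $\gamma<1$ and $K$ rewards in $[0,1]$. Assume that the initial distribution $\nu$ has full support. Let $X$ be the set of stationary stochastic policies, parameterized by their action probabilities, and let $F_j$ be the $j$th expected return. Set

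$$L=\frac{2|\mathcal A|}{(1-\gamma)^3},\qquad R=\sqrt{2|\mathcal S|},\qquad M=\frac1{(1-\gamma)\min_s\nu(s)}.$$

**Corollary 5.2.** *Given the oracle of Section 3 and $0<\varepsilon\le\min\{B,LR^2\}$, LTS with rescaled short passes has, with probability at least $1-\delta$, a $0$-monotone trajectory and an $\varepsilon$-optimal output policy. It uses $\tilde O(LM^2R^2/\varepsilon+\sigma^2LM^4R^4/\varepsilon^3)$ queries.*

The rescaling and the proof are in Appendix D. We do not claim that this bound is optimal for MDPs.

## 6 Discussion and Comparison with Other Methods

Theorems 4.1 and 5.1 give the following optimal complexities, up to logarithmic factors.

| Permitted loss | Queries |
|---|---|
| $0\le\eta\le\varepsilon^2/(LR^2)$ | $LR^2/\varepsilon+\sigma^2LR^4/\varepsilon^3$ |
| $\varepsilon^2/(LR^2)\le\eta\le\varepsilon$ | $R\sqrt{L/\eta}+\sigma^2R^2/(\varepsilon\eta)$ |
| $\eta=\varepsilon$ | $R\sqrt{L/\varepsilon}+\sigma^2R^2/\varepsilon^2$ |

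The last row is also the optimal dimension-free rate for one objective with unrestricted queries [12, 14]. Thus allowing a loss of $\varepsilon$ makes both the priorities and the monotonicity free, up to logarithms. Exact monotonicity forbids acceleration and raises the noise term from order $\varepsilon^{-2}$ to $\varepsilon^{-3}$.

The step-size condition in the analysis of LPA depends on ratios of gradient norms along the run. All parameters of LTS are fixed in advance. LPA does have cheaper iterations: its projections have a closed form, whereas LTS solves a convex problem over $X$ at each move.

## 7 Conclusion

We strengthened the one-step guarantee for lexicographic ascent to global $\varepsilon$-optimality under noise. We also determined, up to logarithmic factors, how the query complexity depends on the permitted loss. The exact logarithmic factors and an extension to general policy parameterizations remain open.

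## A Technical Appendix Organization

**Appendix for Section 4.** Appendix B proves the two terms of the lower bound separately.

**Appendix for Section 5.** Appendix C.1 reduces Theorem 5.1 to four properties of a pass. Appendices C.2 and C.3 verify them for short and long passes, and C.4 counts the queries. Appendix D treats MDPs.

We use three standard facts.

- **Smooth concave functions** [15, Theorem 2.1.5]. If $h$ is concave and $L$-smooth on $\mathbb R^n$, then
$$\frac{\|\nabla h(x)-\nabla h(y)\|^2}{2L}\le h(y)+\langle\nabla h(y),x-y\rangle-h(x)\le\frac L2\|x-y\|^2.\tag{4}$$
- **Hoeffding's lemma** [6]. If $Z$ lies in an interval of length $\omega$, then $\mathbb Ee^{Z}\le e^{\mathbb EZ+\omega^2/8}$.
- **Pinelis's inequality** [18, Theorem 3.5]. A sum of $b$ Euclidean martingale differences, each of norm at most $s$, has norm at least $r$ with probability at most $2e^{-r^2/(2bs^2)}$.

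## B Proof of the Lower Bound

It suffices to treat $K=1$. For larger $K$, place constant objectives $F_j\equiv0$ with $\tau_j=-\varepsilon$ first.

Let $g=200\varepsilon/R$, and call $F(x)=gx$ the *base instance*. In a run on this instance, let $0=p_0<\dots<p_k$ be the successive record values of the trajectory, so that $k\le T$. Call the intervals $[p_{l-1},p_l)$ *jumps*. An $\varepsilon$-optimal point is at least $0.995R$. Hence the event $\mathcal E=\{p_k\ge0.995R\}$ has probability at least $0.9$.

All functions below are concave, $L$-smooth and bounded in absolute value by $LR^2$ on $X$.

### B.1 The smoothness term

Use the exact oracle, which is admissible for every $\sigma$. For $\xi\in[0,R]$, set

$$F^\xi(x)=gx-\tfrac L2(x-\xi)_+^2,\qquad w=16g/L+4\sqrt{\eta/L}.$$

With the same random seed, the trajectories on $F$ and $F^\xi$ agree up to and including the first point larger than $\xi$. Suppose $\xi$ lies in the first half of a jump $[p,p')$ of length $\Delta>w$. Then

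$$F^\xi(p')-F^\xi(p)\le g\Delta-L\Delta^2/8<-\eta,$$

so the run on $F^\xi$ violates (2).

If $Tw\le R/2$, then on $\mathcal E$ these values of $\xi$ have measure at least $(0.995R-Tw)/2>R/5$. By Fubini's theorem, some fixed $\xi$ causes failure with probability at least $0.18$, a contradiction. Since $w\le3204\sqrt{\bar\eta/L}$, we obtain

$$T>\frac R{2w}\ge\frac{R}{6408}\sqrt{\frac L{\bar\eta}}.$$

### B.2 The noise term

We have $\varepsilon/\bar\eta\le R\sqrt{L/\bar\eta}$. If $\sigma\le4g$, the second term of (1) is therefore at most $800^2$ times the first, and B.1 suffices.

Assume $\sigma>4g$. Redefine $F^\xi$ and $w$ by

$$F^\xi(0)=0,\qquad (F^\xi)'(x)=\max\{g-L(x-\xi)_+,-g\},\qquad w=\frac{2g}L+\frac\eta g\le\frac R{100}.$$

For $x\ge\xi+2g/L$ we have $F^\xi(x)=g(2\xi+2g/L-x)$. Thus

$$p\le\xi,\quad p'>2\xi-p+w\quad\Longrightarrow\quad F^\xi(p')<F^\xi(p)-\eta.\tag{5}$$

For $F$ and each $F^\xi$, let the oracle return independent $\hat g\in\{\pm\sigma/2\}$ and $\hat f\in\{\pm\sigma R/2\}$ with the correct means. This oracle is admissible, and its Bernoulli parameters lie in $[1/4,3/4]$. The parameters for $F$ and $F^\xi$ agree at $x\le\xi$ and differ by at most $2g/\sigma$ elsewhere. The inequality $\mathrm{KL}(\mathrm{Ber}(u)\|\mathrm{Ber}(v))\le(u-v)^2/(v(1-v))$ shows that each answer at $x>\xi$ contributes divergence at most $43g^2/\sigma^2$.

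Put $n_0=\sigma^2/(10^4g^2)$. Let $\mathcal B_\xi$ be the event that the trajectory contains a point $p$ and a later point $p'$ satisfying the hypothesis of (5), with at most $n_0$ queries larger than $\xi$ before $p'$.

This event is determined by the transcript stopped just before the $(\lfloor n_0\rfloor+1)$st answer at a point larger than $\xi$. By the chain rule, the laws of this transcript under $F$ and $F^\xi$ have divergence at most $0.0043$. Pinsker's inequality gives

$$\mathbb P_{F^\xi}(\mathcal B_\xi)\ge\mathbb P_F(\mathcal B_\xi)-0.05.\tag{6}$$

Now fix a base run in $\mathcal E$. Consider the values $\xi<p_k-2w$ that lie in the first quarter of their jump $[p,p')$. They have measure at least $p_k/4-2w\ge0.22R$. There are two cases.

- If $p'-p>2w$, then $p'>2\xi-p+w$, and no earlier query exceeds $\xi$. So $\mathcal B_\xi$ holds.
- If $p'-p\le2w$, then $2\xi-p+w\le\xi+2w$. The first point beyond $\xi+2w$ can serve in (5). So $\mathcal B_\xi$ holds unless more than $n_0$ queries lie in $(\xi,\xi+2w]$.

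The number of queries in $(\xi,\xi+2w]$ has integral at most $2wT$ over $\xi$. If $T\le n_0R/(100w)$, the exceptional values in the second case therefore have measure at most $0.02R$. Fubini's theorem then gives a fixed $\xi$ with $\mathbb P_F(\mathcal B_\xi)\ge0.18$. By (5) and (6), the algorithm fails on $F^\xi$ with probability at least $0.13$, a contradiction. Consequently

$$T>\frac{\sigma^2R}{10^6g(2g^2/L+\eta)}=\Omega\Big(\frac{\sigma^2R^2}{\varepsilon\bar\eta}\Big).$$

Together with B.1, this proves Theorem 4.1. ∎

## C Convergence Properties

### C.1 Target search

Call a measurement at $x$ *accurate* if $|\bar\ell_j-\ell_{j,x}|\le\kappa$ on $X$ for all $j\le i$. Apply Pinelis's inequality with tolerance $\kappa/2$ for the averaged values and $\kappa/(2R)$ for the averaged gradients. It shows that a measurement is accurate with conditional probability at least $1-4Ke^{-\Lambda}$. A pass that follows an accurate measurement starts at a point with $\varphi_c(x)<-23\kappa$.

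List the start, the queries and the endpoint of a pass as $y_0,\dots,y_e$. Call the pass *$(\zeta,q)$-valid* if the following hold.

- **(P1)** $h_j(y_t)\ge\min\{h_j(y_s),0\}-\zeta$ for all $s\le t$ and $j\le i$.
- **(P2)** $\varphi_c(y_s)<0$ for all $s<e$.
- **(P3)** If the pass rejects, then $\max_X\varphi_c<3\kappa$.
- **(P4)** If it does not reject, then $\varphi_c(y_e)\ge(1-q)\varphi_c(y_0)$.

**Lemma C.1.** *Let $E=\lceil\log_2(k_{\max}+1)\rceil\lceil q^{-1}\ln(2B/\kappa)\rceil$. Suppose all measurements are accurate and all passes are $(\zeta,q)$-valid, with $E\zeta\le\min\{\eta,\kappa\}$. Then LTS uses at most $E$ passes and $2E$ measurements, its trajectory is $\eta$-monotone, and its output is $\varepsilon$-optimal.*

*Proof.* Every listed target has $\varphi_c\ge-2B$ on $X$. By (P4), after $\lceil q^{-1}\ln(2B/\kappa)\rceil$ passes without rejection we have $\varphi_c(x)\ge-\kappa$, and line 3 accepts the target. Bisection examines at most $\lceil\log_2(k_{\max}+1)\rceil$ targets. This proves the counts.

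Next let $c\preceq c'$ be any targets. Since $c_j\le c'_j$, property (P1) has the following consequence:

$(\ast)$ Between any two points of a pass with target $c'$, the value $\min\{\varphi_c,0\}$ decreases by at most $\zeta$.

*Monotonicity.* Fix a trajectory point $y$, and take $c=(i^*(y),F_{i^*(y)}(y))$. Then $\varphi_c(y)=0$, and (2) asks that $\varphi_c\ge-\eta$ at all later points.

If $y$ is a non-final point of a pass with target $c'$, then (P2) gives $\varphi_{c'}(y)<\varphi_c(y)$. Hence $c'\succ c$, and $(\ast)$ applies to the rest of that pass.

Now consider the later passes in order. By induction, each starts at a point where $\varphi_c\ge-E\zeta\ge-\kappa$. Its own target $c'$ has $\varphi_{c'}<-23\kappa$ there. So again $c'\succ c$, and $(\ast)$ applies. It follows that $\varphi_c\ge-E\zeta\ge-\eta$ at all points after $y$.

*Optimality.* Fix $i$ and $y\in X$ with $F_j(y)\ge\tau_j+\varepsilon$ for all $j<i$. Put $\beta=\min\{\tau_i,F_i(y)\}\in[-B,B]$. There is a listed target $c=(i,a)$ with $\beta-4\kappa\le a\le\beta-3\kappa$, and it satisfies $\varphi_c(y)\ge3\kappa$. By (P3), it precedes every rejected target. At termination, therefore, $\mathrm{lo}\ge1$ and $c\preceq c^{\mathrm{lo}}$.

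When $c^{\mathrm{lo}}$ was accepted, we had $\varphi_c(x)\ge\varphi_{c^{\mathrm{lo}}}(x)\ge-25\kappa$. All later passes have larger targets. By $(\ast)$, the output satisfies $\varphi_c(x)\ge-26\kappa$, and so $F_i(x)\ge\beta-30\kappa=\beta-\varepsilon$. Taking the supremum over $y$ proves (3). ∎

### C.2 Short passes

**Lemma C.2.** *After an accurate measurement, a short pass is $(0,\theta)$-valid. If it moves, the objective under optimization increases by at least $\theta\kappa/2$.*

*Proof.* If $\varphi_c(u)\ge3\kappa$ for some $u\in X$, concavity gives $\bar\ell_j(u)\ge2\kappa$ for all $j\le i$. This proves (P3).

If the pass moves to $x^+$, then $\ell_{j,x}(v)\ge\kappa$. By smoothness,

$$h_j(x^+)\ge(1-\theta)h_j(x)+\theta\ell_{j,x}(v)-\tfrac12L\theta^2R^2\ge(1-\theta)h_j(x)+\tfrac12\theta\kappa.\tag{7}$$

This proves (P1) and (P4). Property (P2) holds because $\varphi_c(x)<0$. That inequality also implies that $j=i^*(x)$ satisfies $j\le i$ and $h_j(x)<0$. For this $j$, (7) gives the claimed increase. ∎

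### C.3 Long passes

**Lemma C.3.** *Suppose $\zeta:=7Q\Lambda/N\le\kappa$. After an accurate measurement, a long pass is $(\zeta,1/6)$-valid with conditional probability at least $1-12KN^2e^{-\Lambda}$.*

*Proof.* Call step $t$ *completed* if it reaches line 4. Let $\mathbb E_t$ denote expectation given everything before that line. The point $v_t$, the weights $p_{j,t}$, the point $x_t=x_t(1)$ and the decision to complete the step are all determined at that time. We omit $j$ and $t$ from the notation when they are fixed.

**Step 1: One segment.** Parameterize the path by $x(A_{t-1}+\alpha)=x_t(\alpha)$, and put $\psi_j(A)=Ah_j(x(A))$. On segment $t$, the function $\psi_j$ is concave, since it is the perspective of $h_j$ composed with an affine map. Differentiation gives

$$\psi_j'(A)=\ell_{j,x(A)}(v_t).$$

Define

$$r_{j,t}=R\|\nabla h_j(x_t)-\nabla h_j(x_{t-1})\|,\qquad \omega_{j,t}=r_{j,t}+4\rho,$$

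$$D_{j,t}=A_{t-1}\big(\ell_{j,x_t}(x_{t-1})-h_j(x_{t-1})\big)\ge0 .$$

Since $A_tx_t=A_{t-1}x_{t-1}+v_t$ and $\ell_{j,x_t}$ is affine,

$$\pi_{j,t}:=\psi_j(A_t)-\psi_j(A_{t-1})=\ell_{j,x_t}(v_t)+D_{j,t}.$$

The choice of $\alpha_t$ and the unbiasedness of the oracle give

$$\mathbb E_tP=\pi,\qquad \mathbb E_tY=\pi-D/2=\ell_{x_t}(v_t)+D/2.\tag{8}$$

The total decrease of $\psi'$ along the segment is

$$\ell_{x_{t-1}}(v_t)-\ell_{x_t}(v_t)=-\frac{D}{A_{t-1}}+\langle\nabla h(x_{t-1})-\nabla h(x_t),v_t-x_{t-1}\rangle\le r.$$

Model errors are at most $2\rho$ on $X$. Therefore a single interval of length $\omega$, determined before line 4, contains all values of $\psi'$ on the segment, as well as $\mu_{t-1}(v_t)$, $P$ and $Y$.

We have $\|x_t-x_{t-1}\|\le R/N$, so $r\le LR^2/N$. By (4), $r^2\le2LR^2D/N\le QD/512$. Also $\kappa\le\rho\le\rho^2/\kappa\le Q/1024$. Hence

$$\omega\le Q/256,\qquad \omega^2\le2r^2+32\rho^2\le Q(D+\kappa)/32.\tag{9}$$

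**Step 2: Rejection, (P3).** Suppose that $u\in X$ has $\varphi_c(u)\ge3\kappa$. Set

$$S_t=\sum_jW_{j,t},\qquad U_t=\exp\frac{\|u-z_t\|^2}{2R^2}\in[1,2].$$

The identity $\sum_jp_je^{\mu_{j,t-1}(v_t)/Q}=(i+S_{t-1})/\Omega_t(v_t)$ and Jensen's inequality give

$$\ln\Omega_t(v_t)\le\ln(K+S_{t-1})-\frac1Q\sum_jp_j\mu_{j,t-1}(v_t).\tag{10}$$

The optimality condition for $v_t$ gives

$$\frac1Q\sum_jp_j\langle\nabla\mu_{j,t-1},u-v_t\rangle\le\frac{\langle v_t-z_{t-1},u-v_t\rangle}{R^2}\le\frac{\|u-z_{t-1}\|^2-\|u-v_t\|^2}{2R^2}.\tag{11}$$

The right side of (11) is at most $1/2$, and $\mu_{j,t-1}(u)\ge h_j(u)-2\rho\ge-Q/2$. So (10) implies

$$\Omega_t(v_t)\le e(K+S_{t-1}).\tag{12}$$

In a completed step,

$$S_t=\Omega_t(v_t)\,e^{\kappa/Q}\sum_jp_je^{(\mu_{j,t-1}(v_t)-Y_j)/Q}.\tag{13}$$

Use (10), the bound $|\mu_{j,t-1}(v_t)-Y_j|\le\omega_j$, and the inequality $e^y\le1+y+y^2$ for $|y|\le1$. This yields

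$$\ln\frac{S_t}{K+S_{t-1}}\le\frac1Q\sum_jp_j\Big(\kappa-Y_j+\frac{\omega_j^2}Q\Big).$$

Next, projection is nonexpansive and $R\|\nabla\mu_{j,t}-\nabla\mu_{j,t-1}\|\le\omega_j$. Expanding the square in the update of $z_t$ and using (11), we get

$$\ln\frac{U_t}{U_{t-1}}\le\frac1Q\sum_jp_j\Big(-\langle\nabla\mu_{j,t},u-v_t\rangle+\frac{\omega_j^2}{2Q}\Big).$$

Add the last two inequalities and use convexity of the exponential:

$$S_tU_t\le(K+S_{t-1})U_{t-1}\sum_jp_je^{Z_j/Q},\qquad Z_j=\kappa-Y_j-\langle\nabla\mu_{j,t},u-v_t\rangle+\frac{3\omega_j^2}{2Q}.$$

By (8) and concavity,

$$\mathbb E_tZ_j=\kappa-\ell_{j,x_t}(u)-\frac{D_j}2+\frac{3\omega_j^2}{2Q}\le-2\kappa-\frac{D_j}2+\frac{3\omega_j^2}{2Q}.$$

Conditionally, $Z_j$ lies in an interval of length $\omega_j+2\rho\le2\omega_j$. Hoeffding's lemma and (9) give

$$Q\ln\mathbb E_te^{Z_j/Q}\le-2\kappa-D_j/2+2\omega_j^2/Q\le0.$$

Hence $\mathbb E_t[S_tU_t]\le S_{t-1}U_{t-1}+2K$.

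Freeze $S_t$ and $U_t$ once the pass stops. Then $\mathbb ES_N\le2KN$. By (12), rejection requires $K+S_N>e^{\Lambda-1}$. Markov's inequality bounds its probability by $9KNe^{-\Lambda}$.

**Step 3: Losses, (P1).** Fix $j$, an interval $I\subset\{1,\dots,N\}$, and one of the three sequences $\Xi_t\in\{Y_{j,t},P_{j,t},-P_{j,t}\}$. By Hoeffding's lemma, the running product of

$$\exp\Big(\frac{\Xi_t-\mathbb E_t\Xi_t}Q-\frac{\omega_{j,t}^2}{8Q^2}\Big)$$

over the completed steps in $I$ is a supermartingale. Apply Markov's inequality, (9) and a union bound. With probability at least $1-3KN^2e^{-\Lambda}$,

$$\sum_{t\in I}(\Xi_t-\mathbb E_t\Xi_t)\le\frac1{256}\sum_{t\in I}(D_{j,t}+\kappa)+Q\Lambda\tag{14}$$

for all $j$, all three sequences and all intervals $I$ of completed steps. Assume this event from now on.

Every completed step has passed line 2, so (13) gives $S_t\le e^{\Lambda+1}$. If $I$ ends at $t$, the weight recursion gives $W_{j,t}\ge\exp\big(\sum_{k\in I}(\kappa-Y_{j,k})/Q\big)$. Therefore $\sum_IY\ge\kappa|I|-Q(\Lambda+1)$. Combining this with (8) and (14), we obtain

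$$\sum_{t\in I}\pi_{j,t}\ge\frac14\sum_{t\in I}(D_{j,t}+\kappa)-3Q\Lambda.\tag{15}$$

In any step that passes line 2, we also have $\mu_{j,t-1}(v_t)\ge-Q\Lambda$. Thus $\psi_j'\ge-2Q\Lambda$ on that segment.

The path between two visited points consists of completed steps and at most two partial segments. For their parameters $A\le A'$, it follows that

$$\psi_j(A')\ge\psi_j(A)-7Q\Lambda=\psi_j(A)-N\zeta.$$

Dividing by $A'\ge A\ge N$ proves (P1).

**Step 4: Stopping, (P2).** Consider a point $x_t(\alpha)$ in a step that passes line 2. Write

$$G_j=\psi_j(A_{t-1}+\alpha)-\psi_j(N),\qquad \hat G_j=\hat G_{j,t}(\alpha).$$

By (15) and the bound on $\psi_j'$,

$$\sum_{k<t}(D_{j,k}+\kappa)\le4(G_j+5Q\Lambda).$$

Apply (14) to $P$ and $-P$. The partial segment contributes an error of at most $\omega_{j,t}$, so

$$|\hat G_j-G_j|\le\frac{G_j+5Q\Lambda}{64}+Q\Lambda+\frac Q{256}\le\frac{G_j}{64}+N\kappa.$$

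Equivalently,

$$\tfrac{64}{65}(\hat G_j-N\kappa)\le G_j\le\tfrac{64}{63}(\hat G_j+N\kappa).$$

Every visited point other than the start has the form $x_t(\alpha)$ with $\alpha>0$. By line 3 and continuity, some $j\in J$ has $\hat G_j\le Nd/4$ there. For this $j$,

$$\frac{\psi_j(A_{t-1}+\alpha)}N\le-\frac d2+\kappa+\frac{64}{63}\Big(\frac d4+\kappa\Big)<0,$$

because $d>24\kappa$. The start also has $\varphi_c<0$, so (P2) holds.

**Step 5: Progress, (P4).** Let $d_0=-\varphi_c(x_0)$. Accuracy of the measurement gives $23d/24\le d_0\le25d/24$.

Suppose the pass stops in line 3. For every $j\in J$,

$$G_j\ge\tfrac{64}{65}N(d/4-\kappa)\ge Nd/5\ge Nd_0/6.$$

Hence $\psi_j\ge-5Nd_0/6$ at the endpoint, and so $h_j\ge-5d_0/6$ there. For $j\notin J$, (P1) gives $h_j\ge-d/2-2\kappa\ge-5d_0/6$.

If instead all $N$ steps are completed, Step 3 gives $h_j(x_N)\ge-(d_0+\zeta)/2\ge-5d_0/6$ for every $j$. This proves (P4).

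The failure probabilities from Steps 2 and 3 sum to at most $12KN^2e^{-\Lambda}$. ∎

### C.4 Proof of Theorem 5.1

By the counting argument in Lemma C.1, it suffices to control the first $E$ passes and the first $2E$ measurements.

**Case $\eta<\varepsilon^2/(LR^2)$.** Take $\zeta=0$ and $q=\theta$. Then $E=O(\Lambda^2LR^2/\varepsilon)$. All measurements are accurate except with probability $8KEe^{-\Lambda}$, which is at most $\delta$ when $C$ is large enough.

Lemmas C.1 and C.2 give $0$-monotonicity and $\varepsilon$-optimality. Each move gains at least $\theta\kappa/2=\varepsilon^2/(1800LR^2)$. The number of queries is at most

$$2Eb+1=O\Big(\Lambda^3\frac{LR^2}\varepsilon\Big(1+\frac{\sigma^2R^2}{\varepsilon^2}\Big)\Big).$$

**Case $\eta\ge\varepsilon^2/(LR^2)$.** Take $q=1/6$, so that $E=O(\Lambda^2)$. With $\zeta_0=\min\{\eta,\kappa\}/E$ and $C_1=14\cdot1024$, choose

$$N=\Big\lceil R\sqrt{\frac{C_1\Lambda L}{\zeta_0}}+\frac{C_1\Lambda\rho^2}{\kappa\zeta_0}\Big\rceil.\tag{16}$$

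Then $7Q\Lambda/N\le\zeta_0$, so Lemmas C.1 and C.3 apply. The total failure probability is at most $(8+12N^2)KEe^{-\Lambda}$. Both $E$ and $N$ are bounded by fixed polynomials in $\Lambda$ and $\Gamma$, so this is at most $\delta$ when $C$ is large enough.

Since $\zeta_0\ge\eta/(30E)$ and $\eta\le\varepsilon$, the number of queries is at most

$$E(2N+1)+2Eb+1=O\Big(\Lambda^{7/2}R\sqrt{\frac L\eta}+\Lambda^5\frac{\rho^2}{\varepsilon\eta}\Big).$$

Finally, $\rho^2\le\sigma^2R^2+\varepsilon^2$, and in this case $\varepsilon/\eta\le R\sqrt{L/\eta}$. The count is therefore $O(\Lambda^5\mathcal N(\varepsilon,\eta))$. ∎

## D Using Lexicographic Target Search in RL

Let $d^\pi$ be the normalized discounted state distribution of a policy $\pi$, and let $Q_j^\pi$ be its $j$th action-value function. We use three facts from [1, 10]. Each $F_j$ is $L$-smooth on $X$. The policy gradient formula is

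$$\frac{\partial F_j}{\partial\pi(a|s)}=\frac{d^\pi(s)Q_j^\pi(s,a)}{1-\gamma}.$$

For any policy $u$, the performance difference formula is

$$F_j(u)-F_j(\pi)=\frac1{1-\gamma}\sum_{s,a}d^u(s)\big(u(a|s)-\pi(a|s)\big)Q_j^\pi(s,a).$$

*Proof of Corollary 5.2.* Since $d^\pi(s)\ge(1-\gamma)\nu(s)\ge1/M$, the formula

$$v(\cdot|s)=\pi(\cdot|s)+\frac{d^u(s)}{Md^\pi(s)}\big(u(\cdot|s)-\pi(\cdot|s)\big)$$

defines a policy. It does not depend on $j$, and the two formulas above give

$$F_j(u)=F_j(\pi)+M\langle\nabla F_j(\pi),v-\pi\rangle\qquad\text{for all }j.\tag{17}$$

Rescale the short pass as follows.

- Use $\ell_{j,\pi}(v)=h_j(\pi)+M\langle\nabla h_j(\pi),v-\pi\rangle$, and scale the gradients in the noisy models in the same way.
- Replace $R$ by $MR$ in $b$, $\theta$ and $\Gamma$.
- Move to $\pi+\theta M(v-\pi)$. This is a policy because $\theta M\le1$.

The probability bound for accurate measurements is unchanged. Equation (17) replaces concavity in the proof of (P3), and smoothness gives (7) with $MR$ in place of $R$. So Lemma C.2 holds for the rescaled pass. Lemma C.1 does not use concavity. The first case of Appendix C.4, with $MR$ in place of $R$, now gives the result. ∎
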